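# Noiseless Privacy from Transitive Symmetry: A Sharp Threshold at log² n Leaked Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhaskar, Bhowmick, Goyal, Laxman and Thakurta showed that all symmetric queries on a random boolean database can be answered exactly, and together, with noiseless privacy. We determine how far full symmetry can be weakened. The database consists of $n$ independent uniform bits, and the curator answers every query invariant under a transitive permutation group $G$. A computationally unbounded adversary knows $d$ entries, whose positions and values are arbitrary. We require $(\epsilon,\delta)$-privacy for every constant $\epsilon>0$ with negligible $\delta$.

There is a sharp threshold at $d=\log_2^2 n$. Fix $\gamma>0$. For $d\le(1-\gamma)\log_2^2 n$, it is private to release the whole database as a square matrix with unlabeled rows and columns. For $d\ge(1+\gamma)\log_2^2 n$, we find all transitive groups that are private. They are the groups that shuffle $b$-bit records within tables of $N$ records, where $(N-d)/2^b=\omega(\log n)$. The lower bound uses the classification of finite simple groups.

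## 1 Introduction

Noiseless privacy [BBG+11] lets a curator give exact answers, and relies on the adversary's uncertainty about the other entries to protect each individual. Its main weakness is composition, since two private queries can jointly expose an entry. Bhaskar et al. found one class for which this never happens on a static database. Every symmetric query on bits is a function of the number of ones, so any number of them can be answered (their Theorem 5 and Corollary 2). They asked which other classes of boolean functions support multiple queries.

Their argument suggests one candidate for each permutation group $G$. All $G$-invariant queries are functions of a single statistic, the orbit of the database. Releasing this orbit is a form of anonymization, and a smaller group gives a more informative release.

**Unlabeled Purchase Data:** A retailer records which of $v$ customers bought which of $v$ products, so $n=v^2$. Symmetric queries reveal only the number of purchases. An analyst may also want the singular values of the matrix, or the sizes of its clusters. These are invariant under renaming customers and products. Answering all such queries releases $n-O(\sqrt n\log n)$ of the $n$ bits of entropy in a uniform database.

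This leads to our question: *which symmetries keep exact answers private when the adversary already knows $d$ entries?*

**Our Results.** Logarithms are to base 2. Entries are independent uniform bits, and $G$ is transitive, so that it treats all entries alike. We say that $G$ *tolerates* $d$ leaks if its invariant queries are jointly private, for every constant $\epsilon$ and with negligible $\delta$, whatever the positions and values of the leaked entries. Fix $\gamma>0$.

- Every transitive group tolerates $\log n-3\log\log n$ leaks (Theorem 2). The cyclic group does not tolerate $(1+\gamma)\log n$.
- Unlabeled square matrices tolerate $(1-\gamma)\log^2 n$ leaks (Theorem 3).
- For $d\ge(1+\gamma)\log^2 n$, a transitive group tolerates $d$ leaks exactly when it shuffles tables of $N$ records of $b$ bits, with $(N-d)/2^b=\omega(\log n)$ (Theorem 1). This is our main result. By the previous item, the constant 1 in the threshold is optimal.
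- For primitive groups other than $A_n$ and $S_n$, the attack at $(1+\gamma)\log^2 n$ also works when the leaked values are random (Corollary 1).

Thus the theorem of Bhaskar et al. extends to much richer classes of queries when leakage is small. Beyond $\log^2 n$ leaks, the only transitive symmetry that still works is their original one, applied to short records within large tables.

The lower bound has two parts. We show that a group which is not a shuffle has a small set of records with few possible images. We then plant an almost entirely zero pattern on that set. A random pattern would lose the constant, because $G$ may scramble the bits within each record. It cannot disguise a record of zeros.

**Future Work.** We do not classify intransitive groups or treat biased entries. For imprimitive groups, we do not determine the threshold when the leaked values are random. Our attacks need not be efficient.

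**Related Works.** The closest positive results concern exact counts and histograms [BBG+11, BGKS13, GK17, DMKB19]. The closest attack is that of Backstrom, Dwork and Kleinberg [BDK07], who plant a recognizable subgraph in a network before it is anonymized. Section 5 gives a comparison.

## 2 The privacy notion

The database $T=\langle t_1,\dots,t_n\rangle$ is uniform on $\{0,1\}^n$, and $T_A$ is its restriction to $A\subseteq[n]$. For $g\in G\le S_n$, put $(T\circ g)_i=t_{g(i)}$. Let
$$F=F_G(T)=\{T\circ g:g\in G\}.$$
The answers to any sequence of $G$-invariant queries, even an adaptive one, can be computed from $F$. Conversely, every event about $F$ is an invariant boolean query. It therefore suffices to study $F$.

**Definition 1 (Tolerance).** *The group $G$ is $(d,\epsilon,\delta)$-private if*
$$\Pr[F\in\mathcal O\mid T_A=x,\ t_\ell=a]\le e^\epsilon\Pr[F\in\mathcal O\mid T_A=x,\ t_\ell=a']+\delta$$
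*for all $|A|\le d$, $x\in\{0,1\}^A$, $\ell\notin A$, bits $a,a'$ and sets $\mathcal O$. A sequence of groups, with $n\to\infty$, tolerates $d=d(n)$ leaks if for each constant $\epsilon>0$ it is $(d,\epsilon,\delta)$-private for some $\delta=n^{-\omega(1)}$.*

Definition 4 of [BBG+11] instead discards a set of outputs of probability at most $\delta$, and demands the inequality without the additive term on the rest. We take that probability to be conditional on the auxiliary information $T_A=x$. A standard argument shows that the choice of definition does not matter.

**Lemma 1.** *The two definitions give the same notion of tolerance.*

*Proof.* A discarded set has probability at most $2\delta$ after conditioning also on $t_\ell$. This gives one direction.

Conversely, let $P_0,P_1$ be the two conditional laws in Definition 1, and let $S=\{y:P_a(y)>e^{2\epsilon}P_{1-a}(y)\}$. Then $P_a(S)\le e^{-\epsilon}P_a(S)+\delta$. So both laws give $S$ probability at most $\delta/(1-e^{-\epsilon})$. Discard the union of these sets over the at most $2n$ pairs $(\ell,a)$. □

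A *block* of a transitive group is a part of an invariant partition. The group is *primitive* if its only blocks are singletons and the whole set.

**Definition 2 ($(N,b)$-shuffle).** *A transitive group $G$ is an $(N,b)$-shuffle if there are a $G$-invariant partition of $[n]$ into records of $b$ entries, and a $G$-invariant partition of the records into tables of $N$ records, with the following property. Every even permutation of the records of one table, extended by the identity on all other records, is induced by an element of $G$.*

The definition places no restriction on how entries move within records. The group $S_n$ is an $(n,1)$-shuffle.

**Theorem 1 (Classification).** *Fix $\gamma>0$, and let $d=d(n)\ge(1+\gamma)\log^2 n$ be an integer. A sequence of transitive groups tolerates $d$ leaks if and only if, for all large $n$, its member of degree $n$ is an $(N,b)$-shuffle, with parameters satisfying*
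$$\frac{N-d}{2^b}=\omega(\log n).$$

Sufficiency is proved in Section 3.3 and necessity in Section 4.3.

## 3 Private invariant queries

All our positive results come from counting copies of the adversary's pattern. For $B\subseteq[n]$ and $x\in\{0,1\}^B$, define
$$L_x(T)=2^{|B|}\Pr_{g\in G}[(T\circ g)_B=x].$$

**Lemma 2.** *Let $G$ be any permutation group and $0<\eta<1$. Suppose that $\Pr[|L_x-1|>\eta]\le\xi$ for every $x\in\{0,1\}^B$. Then, for all $x,x'$ and $\mathcal O$,*
$$\Pr[F\in\mathcal O\mid T_B=x]\le\frac{1+\eta}{1-\eta}\Pr[F\in\mathcal O\mid T_B=x']+2^{|B|+1}\xi.$$

*Proof.* Given $F$, the database is uniform on its orbit. Bayes' rule gives $\Pr[F\in\mathcal O\mid T_B=x]=\mathbb E[L_x\mathbf 1_{F\in\mathcal O}]$. Outside an event of probability at most $2\xi$ we have $L_x\le\frac{1+\eta}{1-\eta}L_{x'}$. On that event, use $L_x\le2^{|B|}$. □

In the next two theorems we apply the lemma with $B=A\cup\{\ell\}$.

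### 3.1 The Small Auxiliary Information Setting

**Theorem 2.** *Every sequence of transitive groups tolerates $\log n-3\log\log n$ leaks.*

*Proof.* We use the tail bound of [GLSS15]. Suppose that $m$ indicator functions of independent variables each have mean $p$, and that each variable affects at most $r$ of them. Then, for $\eta\le1$, their average differs from $p$ by more than $\eta p$ with probability at most $2\exp(-\eta^2pm/(3r))$.

By transitivity, each index lies in $gB$ for exactly a $|B|/n$ fraction of the elements $g$. Hence
$$\Pr[|L_x-1|>\eta]\le2\exp\left(-\frac{\eta^2n}{3|B|2^{|B|}}\right)\le2\exp\left(-\frac{\eta^2\log^2n}{6}\right).$$
Since $2^{|B|}\le n$, Lemma 2 completes the proof. □

### 3.2 Queries on Unlabeled Matrices

**Theorem 3.** *Let $n=v^2$, and let $G=S_v\times S_v$ permute the rows and columns of a $v\times v$ matrix. For each $\gamma\in(0,1)$ there is $c>0$ such that, for large $n$, the group $G$ is $((1-\gamma)\log^2n,\ n^{-c},\ 2^{-n^c})$-private.*

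*Proof.* Put $\theta=\gamma/3$. For large $n$ we have $|B|\le4(1-\theta)^2\log^2v$. View $B$ as a bipartite graph on the $u\le2|B|$ rows and columns that it meets. The number of edges spanned by any $s$ of its vertices is at most
$$\min(s^2/4,|B|)\le s\sqrt{|B|}/2\le(1-\theta)s\log v.\tag{1}$$

Let $m=2\lceil v^{\theta/2}\rceil$. Take independent uniform $g_1,\dots,g_m\in G$ and put $Y_i=2^{|B|}\mathbf 1[(T\circ g_i)_B=x]$. Then
$$\mathbb E(L_x-1)^m=\mathbb E_{g_1,\dots,g_m}\,\mathbb E_T\prod_i(Y_i-1).$$
Let $V_i$ be the vertex set of $g_iB$, and let $s_i=|V_i\cap\bigcup_{j<i}V_j|$. The inner expectation vanishes if some $V_i$ is disjoint from all the others. In any case, its absolute value is at most
$$\sum_{I\subseteq[m]}\mathbb E_T\prod_{i\in I}Y_i\ \le\ 2^m\,2^{m|B|-|\bigcup_ig_iB|}\ \le\ 2^m\prod_iv^{(1-\theta)s_i},\tag{2}$$
where the last step uses (1).

If each $V_i$ meets another, then at least half of them meet an earlier one, or at least half meet a later one. The middle expression in (2) does not depend on the order. At the cost of a factor 2, we may therefore assume that at least $m/2$ of the $s_i$ are positive.

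Given $g_1,\dots,g_{i-1}$, the element $g_i$ maps $s$ specified vertices into $\bigcup_{j<i}V_j$ with probability at most $(mu/v)^s$. Thus
$$\mathbb E\left[v^{(1-\theta)s_i}\mathbf 1_{s_i>0}\mid g_1,\dots,g_{i-1}\right]\le(1+muv^{-\theta})^u-1=:\zeta,$$
and $\zeta=O(v^{-\theta/2}\log^4n)$. Summing over the possible sets $\{i:s_i>0\}$ gives
$$\mathbb E(L_x-1)^m\le2\cdot4^m\zeta^{m/2}.$$
By Markov's inequality, $\Pr[|L_x-1|>8\sqrt\zeta]\le2^{1-m}$. Now apply Lemma 2. □

Enlarging a group can only reduce the information released. So Theorem 3 also holds when transposition is added to $G$. The resulting group is primitive and does not contain $A_n$, whereas a primitive shuffle with $N>1$ contains $A_n$. Hence Theorem 1 is false for $d=\lfloor(1-\gamma)\log^2n\rfloor$.

### 3.3 Handling More Auxiliary Information by Shuffling

*Proof of sufficiency in Theorem 1.* The hypothesis gives $b\le\log n$ and $N-d\ge2b+5$ for large $n$. Let $R$ be the record containing $\ell$. Let $J$ consist of $R$ and the other records of its table that are disjoint from $A$. Then $|J|\ge N-d$.

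Let $H\le G$ consist of the elements that permute $J$ evenly and map every other record to itself. Let $H_0\trianglelefteq H$ consist of those that fix every *entry* outside $\bigcup J$. The group $H$ maps onto the simple group $\mathrm{Alt}(J)$, so the image of $H_0$ is either trivial or all of $\mathrm{Alt}(J)$.

If the image were trivial, $\mathrm{Alt}(J)$ would be a quotient of $H/H_0$, which embeds in a product of copies of $S_b$. This is impossible, because $|\mathrm{Alt}(J)|$ is divisible by a prime in $(b,2b]$. Hence $H_0$ is transitive on $J$.

Give the adversary all entries outside $\bigcup J$, all entries of $R$ except $t_\ell$, and the $H_0$-orbit of $T_{\bigcup J}$. These determine $T_A$ and $F$. It therefore suffices to apply Lemma 2 to $H_0$ with $B=R$. In this case
$$L_x=\frac{2^b}{|J|}\sum_{R'\in J}\Pr_{g\in H_0}[(T\circ g)_R=x\mid gR=R'].$$
The summands are independent, lie in $[0,1]$, and have mean $2^{-b}$. The Chernoff bound gives $\xi=2\exp(-\eta^2(N-d)2^{-b}/3)$. So $2^{b+1}\xi$ is negligible for every constant $\eta\in(0,1)$. □

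## 4 Attacks on invariant queries

Fix a $G$-invariant partition $\Omega$ of $[n]$ into records of size $b$, where $b=1$ is allowed. For $B\subseteq\Omega$ define
$$h(B)=\log\big|\{g|_B:g\in G\}\big|,\qquad\mu(B)=\big|\{g|_{B\cap g^{-1}B}:g\in G\}\big|.$$
Here $g$ is viewed as a permutation of records. We call the partial maps counted by $\mu(B)$ the *self-overlaps* of $B$. Both quantities are monotone in $B$. For $S\subseteq B$, each restriction $g|_S$ extends to exactly $2^{h(B)-h(S)}$ restrictions to $B$.

### 4.1 Sets with Few Images

Our first attack uses random leaked values.

**Lemma 3.** *Let $b=1$ and $B\ne\emptyset$. For some $\ell\in B$, the bit $t_\ell$ can be predicted from $F$ and $T_{B\setminus\{\ell\}}$ with error probability at most $h(B)/(2|B|)$.*

*Proof.* Given $F$, there are at most $2^{h(B)}$ possibilities for $T_B$. By the chain rule,
$$\sum_{\ell\in B}H(t_\ell\mid F,T_{B\setminus\{\ell\}})\le H(T_B\mid F)\le h(B).$$
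Choose the smallest term, and use $\min(p,1-p)\le H_2(p)/2$, where $H_2$ is binary entropy. □

For the cyclic group, $h(B)\le\log n$ for every $B$. So the leading term in Theorem 2 is optimal.

The next two attacks handle long and short records, respectively.

**Lemma 4 (Zero pattern).** *Suppose $B\neq\emptyset$, $h(B)\le(1-\theta)b|B|$ and $2^{\theta b}\ge4|B|^2$. Then $G$ is not $(b|B|,\epsilon,1/2)$-private for any $\epsilon$.*

*Proof.* Put $\kappa=(1-\theta)b$, and let $\nu(S)$ be the number of distinct sets $gS$. Choose a minimal nonempty $B'\subseteq B$ with $\nu(B')\le2^{\kappa|B'|}$. Then $\nu(S)\ge2^{\kappa|S|}$ for every proper subset $S$ of $B'$.

Fix such an $S$ and put $j=|B'\setminus S|$. Count the pairs consisting of an image of $S$ and an image of $B'$ containing it. This shows that $S$ lies in at most
$$\binom{|B'|}{j}\frac{\nu(B')}{\nu(S)}\le|B|^j2^{\kappa j}$$
images of $B'$. Hence at most $|B|^{2j}2^{\kappa j}$ images have exactly $j$ records outside $B'$.

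Leak all entries of $B'$ except one entry $t_\ell$, with value zero. Consider the invariant event that some image of $B'$ is entirely zero. It is certain if $t_\ell=0$. If $t_\ell=1$, its probability is at most $\sum_{j\ge1}(|B|^22^{-\theta b})^j\le1/3$. The complementary event violates privacy. □

**Lemma 5 (Sparse pattern).** *For every $\theta\in(0,1/2)$ there is $c>0$ with the following property. If $B\ne\emptyset$, $h(B)\le(1-2\theta)b|B|$ and $\log\mu(B)\le c|B|$, then $G$ is not $(b|B|,1/10,1/10)$-private.*

*Proof.* Put $\kappa=(1-\theta)b$, $z=2^\theta-1$, $\eta=z^4$ and $c=\theta H_2(\eta)/4$. Choose $B'\subseteq B$ maximizing $\kappa|B'|-h(B')$, and let $u=|B'|$. Comparison with $B$ gives $u\ge\theta|B|$. Comparison with $S\subseteq B'$ gives
$$h(B')-h(S)\le\kappa|B'\setminus S|.\tag{3}$$

Consider the following experiment. Select one entry in each record of $B'$, and fill the selected entries with a vector $y$ of independent Bernoulli($\eta$) bits. Set the other entries of $B'$ to zero. All entries outside $B'$ are uniform.

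For each restriction $\varphi=g|_{B'}$, let $w(\varphi)$ be the number of ones in the records $\varphi(B')$. Put $Z=\sum_\varphi z^{w(\varphi)}$. If $\varphi$ sends $j$ records outside $B'$, then
$$\mathbb E\,z^{w(\varphi)}\le\left(\frac{1+z}{2}\right)^{bj}=2^{-\kappa j}.$$
By (3), at most $2^{\kappa j}$ restrictions have the same self-overlap as $\varphi$. Therefore $\mathbb EZ\le\mu(B')\le\mu(B)$.

Now guess $y$ by choosing $\varphi$ with probability $z^{w(\varphi)}/Z$ and reporting the number of ones in $\varphi(R)$ for each $R\in B'$. The distribution $q(\cdot\mid F)$ of this guess depends only on the orbit of the database. The identity map gives the correct guess, so $q(y\mid F)\ge z^{|y|}/Z$. The inequalities of Gibbs and Jensen give
$$H(y\mid F)\le\mathbb E[-\log q(y\mid F)]\le\eta u\log(1/z)+\log\mu(B)\le uH_2(\eta)/2.$$
Thus, for some coordinate $i$ and some fixed values of the other coordinates, the entropy of $y_i$ given $F$ is at most $H_2(\eta)/2$.

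With those values fixed, let $\tau$ be the total variation distance between the laws of $F$ for $y_i=0$ and $y_i=1$. Then $F$ can be simulated from a channel that erases $y_i$ with probability $1-\tau$. So the conditional entropy is at least $(1-\tau)H_2(\eta)$, and $\tau\ge1/2$.

These two laws are of the form in Definition 1, with $bu-1$ leaked entries. Privacy would imply $\tau\le e^{1/10}-1+1/10<1/2$. □

### 4.2 Finding a Set to Attack

We state the two results from group theory that we need.

**Theorem 4 (Jordan–Liebeck; see [DM96, Theorem 5.2A]).** *Let $v$ be sufficiently large and $1\le r\le v/4$. Every subgroup of $A_v$ of index less than $\binom vr$ lies between the pointwise and setwise stabilizers of some set of fewer than $r$ points.*

**Theorem 5 (Finite simple groups).** *Every nonabelian finite simple group $Q$ is generated by two elements [Ste62, AG84]. With finitely many exceptions, $Q$ is alternating or of Lie type. If $Q$ is of Lie type, of untwisted rank $r$ over $\mathbb F_q$, then the following hold with absolute constants [LS74], [KL90, Chapters 2 and 5].*

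1. *We have $\log|Q|=O(r^2\log q)$, and every proper subgroup has index $q^{\Omega(r)}$.*
2. *For large $r$, the group is classical, with a natural module of dimension $\Theta(r)$ over $\mathbb F_q$ or $\mathbb F_{q^2}$. Its automorphisms are generated by conjugations by semilinear maps and, in the linear case, inverse transposition.*

**Lemma 6 (Structure).** *Fix $K$, let $n$ be sufficiently large, and let $2\le k\le K\log n$ be an integer. Let $G$ be transitive and $|\Omega|>1$. Suppose that, in the action on $\Omega$, every block with more than one record has at least $k^2$ records. Then either $G$ is an $(N,b)$-shuffle with records $\Omega$ and $N>1$, or there is $B\subseteq\Omega$ with*
$$|B|=k^2,\qquad h(B)\le k\log n+\log^{1.6}n,\qquad\log\mu(B)\le\log^{1.6}n.\tag{4}$$

*Proof.* Let $\bar G$ be the group induced on $\Omega$, and let $M$ be a minimal normal subgroup of $\bar G$. The orbits of $M$ are blocks of a common size greater than one, so each has at least $k^2$ records. Either $M$ is abelian, or $M=Q_1\times\dots\times Q_w$, where the factors are copies of a nonabelian simple group $Q$ and $\bar G$ permutes them transitively. Since $|M|\le n!$, we have $w\le n^2$.

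In the first three cases below we find $B$ of size $k^2$ with $h(B)\le\log^{1.6}n$. This implies (4), because $\mu(B)\le2^{h(B)}$. We use two observations.

(i) If $B\subseteq\langle a_1,\dots,a_s\rangle x$, then $g|_B$ is determined by $gx$ and the conjugates $ga_ig^{-1}$.

(ii) If $U\trianglelefteq M$ and $U\le U'\le M$, then $|Ux|$ divides $|U'x|$. So any step that enlarges such an orbit at least doubles it.

*Case 1: $M$ is abelian.* Fix $x\in\Omega$. By (ii), some $s\le\lceil\log k^2\rceil$ elements of $M$ generate a group in which $x$ has an orbit of size at least $k^2$. Take $B$ inside this orbit. Since $M$ is abelian, the action of $ga_ig^{-1}$ on $Mgx$ is determined by where it sends $gx$. Hence $h(B)\le(s+1)\log n=O(\log n\log\log n)$.

*Case 2: $\log|Q|\le\log^{3/2}n$.* Add factors one at a time, each time choosing one that enlarges the orbit of $x$. This is possible until the orbit is $Mx$. By (ii), some $s\le\lceil\log k^2\rceil$ factors give an orbit of size at least $k^2$. Each factor has two generators, and each generator has at most $w|Q|$ conjugates in $\bar G$. For $B$ inside this orbit, (i) gives
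$$h(B)\le\log n+2s\log(w|Q|)=O(\log^{3/2}n\log\log n).$$

*Case 3: $Q$ is of Lie type and $\log|Q|>\log^{3/2}n$.* The factor $Q_1$ acts nontrivially on at most $n$ points. Theorem 5 gives $r\log q=O(\log n)$, and then $r=\Omega(\sqrt{\log n})$. So $Q$ is classical.

Put $a=\lceil\log^{1/4}n\rceil$. The group $Q_1$ contains a quotient $U$ of $SL_a(q)$ by a central subgroup. On the natural module, this $SL_a(q)$ acts on an $a$-dimensional subspace in the linear case, and on a dual pair of totally singular $a$-dimensional subspaces otherwise. It fixes a complement pointwise.

Every proper subgroup of $U$ has proper image in $PSL_a(q)$, because $U$ is perfect. Thus $U$ has two generators, and each of its nontrivial orbits has size $q^{\Omega(a)}\ge k^2$. Take $B$ inside such an orbit.

Both generators are represented by matrices $X$ with $\operatorname{rank}(X-I)\le2a$. There are $q^{O(ar)}$ such matrices, and the automorphisms in Theorem 5 preserve this property. Hence each generator has at most $wq^{O(ar)}$ conjugates in $\bar G$. By (i), $h(B)=O(\log^{5/4}n)$.

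*Case 4: $Q=A_v$ and $\log|Q|>\log^{3/2}n$.* Here $v\ge\log^{1.4}n$. Write $Q_i=\mathrm{Alt}(V_i)$, and let $V$ be the disjoint union of the $V_i$. The bound $|M|\le n!$ gives $|V|\le n^2$. Since $\mathrm{Aut}(A_v)=S_v$, conjugation defines a transitive action of $\bar G$ on $V$. It permutes the sets $V_i$ and extends the natural action of $M$.

For $x\in\Omega$, the stabilizer of $x$ in $Q_i$ has index at most $n<\binom{v}{\lceil\log n\rceil}$. Let $S_i(x)\subseteq V_i$ be the set given by Theorem 4. It is unique, being the complement of the stabilizer's only orbit of size greater than $v/2$. Therefore $S(x)=\bigcup_iS_i(x)$ satisfies
$$S(gx)=gS(x)\qquad(g\in\bar G).$$
Its size $s$ does not depend on $x$, and $s\ge1$ because $M$ is nontrivial. Also
$$n\ge|Mx|\ge\prod_i\binom{v}{|S_i(x)|}\ge2^s.\tag{5}$$

*Suppose $s\ge2$.* Then (5) gives $n\ge\binom v2$, so $v^2\le4n$. Fix distinct $\alpha,\beta\in S(x)$. Choose distinct points $\alpha_0,\dots,\alpha_k,\beta_0,\dots,\beta_k$ outside $S(x)$, with each $\alpha_i$ in the same part of $V$ as $\alpha$, and each $\beta_j$ in the same part as $\beta$. Using 3-cycles of $M$, define
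$$x_{ij}=(\alpha\ \alpha_i\ \alpha_0)(\beta\ \beta_j\ \beta_0)\,x,\qquad B=\{x_{ij}:1\le i,j\le k\}.$$
These records are distinct, since $S(x_{ij})=(S(x)\setminus\{\alpha,\beta\})\cup\{\alpha_i,\beta_j\}$.

Call $(gx,g\alpha,g\beta,g\alpha_0,g\beta_0)$ the *header* of $g$. There are at most $n^9$ headers. The record $gx_{ij}$ is determined by the header, $g\alpha_i$ and $g\beta_j$. Given the header, each of these $2k$ images has at most $v$ possible values. So
$$h(B)\le9\log n+2k\log v\le k\log n+O(\log n).$$

Let $W=\bigcup_{i,j}S(x_{ij})$, which has at most $\log n+2k$ points. If $gx_{ij}\in B$, then $g\alpha_i,g\beta_j\in W$. A self-overlap is therefore determined by the header and, for each of the $2k$ points, either its image in $W$ or the fact that its image lies outside $W$. Thus $\mu(B)\le n^9(|W|+1)^{2k}$, and (4) follows.

*Suppose $s=1$.* Now $S$ is an equivariant map from $\Omega$ onto $V$. Its fibers are blocks of a common size $f$, and $fv\le n$. If $f=1$, we may identify $\Omega$ with $V$. Then $G$ is a $(v,b)$-shuffle with tables $V_1,\dots,V_w$.

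Otherwise $f\ge k^2$. Choose distinct records $x_1,\dots,x_k$ in the fiber over a point $\alpha$. Choose $\alpha_0,\dots,\alpha_k$ as before, and let $B$ consist of the $k^2$ distinct records $x_{ij}=(\alpha\ \alpha_j\ \alpha_0)x_i$. The header is now $(g\alpha,g\alpha_0)$. Given the header, each $gx_i$ has at most $f$ values and each $g\alpha_j$ has at most $v$ values. These determine $gx_{ij}$, so
$$h(B)\le4\log n+k\log(fv)\le(k+4)\log n.$$

If $gx_{ij}\in B$, then $g\alpha_j\in\{\alpha_1,\dots,\alpha_k\}$ and $gx_i\in(g\alpha\ \ g\alpha_j\ \ g\alpha_0)^{-1}B$. So $gx_i$ lies in a set of at most $k^3$ records determined by the header. Counting as before gives $\mu(B)\le n^4(k+1)^k(k^3+1)^k$, and (4) follows. □

**Corollary 1 (Random leaked values).** *Fix $K>1$. Let $G$ be a primitive group not containing $A_n$. There are a set $A$ of at most $K^2\log^2n$ indices and an index $\ell\notin A$ such that, for uniform $T$, the bit $t_\ell$ can be predicted from $F$ and $T_A$ with error probability at most $1/(2K)+o(1)$.*

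*Proof.* Apply Lemma 6 with $b=1$ and $k=\lfloor K\log n\rfloor$. The shuffle alternative would imply $G\ge A_n$. Apply Lemma 3 to the set in (4). □

### 4.3 Privacy Analysis above the Threshold

The shuffle structure is forced even when $\delta$ is a constant.

**Theorem 6.** *Fix $\gamma>0$, let $n$ be sufficiently large, and let $d\ge(1+\gamma)\log^2n$. Every transitive $(d,1/10,1/10)$-private group is an $(N,b)$-shuffle with $b<\log n$ and $Nb>d$.*

*Proof.* We may assume $\gamma\le1$. We first claim that no block $\Delta$ satisfies $\log n\le|\Delta|\le d$. If one did, leak all its entries except $t_\ell$, with value zero. The event that some image of $\Delta$ is entirely zero is certain if $t_\ell=0$. If $t_\ell=1$, its probability is at most $(n/|\Delta|)2^{-|\Delta|}\le1/\log n$. This contradicts privacy.

Let $b$ be the largest block size below $\log n$, and let $\Omega$ be an invariant partition into records of that size. By the claim, every block consisting of more than one record has more than $d$ entries. So Lemma 6 applies with
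$$k=\left\lfloor\sqrt{(1+\gamma)/b}\,\log n\right\rfloor.$$
If it gives a shuffle, we are done, because tables are blocks.

Otherwise take $B$ as in (4). We have $k\to\infty$, $b|B|\le d$ and $b|B|=(1+\gamma-o(1))\log^2n$. With $\theta=\gamma/10$, it follows that
$$\frac{h(B)}{b|B|}\le\frac{1}{\sqrt{(1+\gamma)b}}+o(1)\le1-2\theta.$$
If $b\ge(\log\log n)^2$, then $2^{\theta b}\ge4|B|^2$, and Lemma 4 contradicts privacy. If $b<(\log\log n)^2$, then $|B|\ge\log^2n/(\log\log n)^2$. In that case $\log\mu(B)=o(|B|)$, and Lemma 5 contradicts privacy. □

*Proof of necessity in Theorem 1.* Take $N$ and $b$ from Theorem 6. Suppose that, for some constant $K\ge1$, we have $N-d\le K2^b\log n$ for infinitely many $n$. We show that $\delta$ cannot be negligible when $\epsilon=1$. Put $p=2^{-b}$ and $\lambda=Np$. Call a record *empty* if all its entries are zero.

*Case 1: $\lambda\ge(2K+2)\log n$.* Leak the other $b-1$ entries of the record containing $\ell$, with value zero. Also leak one entry with value one in each of $\min(N-1,d-b+1)$ other records of its table. At most $K2^b\log n+b$ records of this table remain untouched.

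Consider the event that some table has no empty record. If $t_\ell=1$, its probability is at least
$$(1-p)^{K2^b\log n+b}\ge n^{-2K}/4.$$
If $t_\ell=0$, its probability is at most $ne^{-\lambda}\le n^{-2K-1}$. Hence $\delta\ge n^{-2K}/8$ for large $n$.

*Case 2: $\lambda<(2K+2)\log n$.* Since $Nb>\log^2n$, we have $b\to\infty$, so $p\le1/32$ for large $n$. Put $j=\lceil\log n\rceil$ and $s=\lfloor16\lambda\rfloor$. Note that $jb\le d<Nb$. Choose $j$ records of one table, and leak all their entries except $t_\ell$, with value zero.

Let $X\sim\mathrm{Bin}(N-j,p)$ count the other empty records of that table, and put $\pi=\Pr[X\ge s]$. For $i\ge s$,
$$\Pr[X=i+1]\le\frac{2\lambda}{i+1}\Pr[X=i]\le\frac18\Pr[X=i].$$
Hence $\Pr[X\ge s+i]\le8^{-i}\pi$ for all $i\ge0$.

Consider the event that some table has at least $s+j$ empty records. If $t_\ell=0$, it has probability at least $\pi$. If $t_\ell=1$, the chosen table contributes at most $\pi/8$. In any other table, the count is distributed as $X+X'$ with an independent $X'\sim\mathrm{Bin}(j,p)$. That table contributes at most
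$$\pi\,\mathbb E\,8^{X'-j}=\pi\left(p+\frac{1-p}{8}\right)^j\le\frac{\pi}{n^2}.$$
Privacy therefore requires $\pi\le e(1/8+1/n)\pi+\delta$, so $\delta\ge\pi/2$.

It remains to bound $\pi$. If $s=0$, then $\pi=1$. Otherwise $N\ge\max(2^b/16,\ \log^2n/b)\ge2j$ for large $n$, and $s\le N/2$. Then
$$\pi\ge\Pr[X=s]\ge\left(\frac{(N-j)p}{s}\right)^s(1-p)^N\ge32^{-s}4^{-\lambda}\ge n^{-82(2K+2)}.$$
In both cases $\delta$ is not negligible. □

## 5 Related Works

**Comparison to earlier work on noiseless privacy.**

Bhaskar et al. [BBG+11] treat $G=S_n$, and allow biased bits. Bassily et al. [BGKS13] develop a more general definition and analyze statistics including sums and histograms. Grining and Klonowski [GK17] give explicit parameters for sums, also with dependent entries. Desfontaines et al. [DMKB19] study counts and $k$-anonymity under partial knowledge. They distinguish active from passive adversaries; Definition 1 and Corollary 1 correspond to these two cases. Breutigam and Reischuk [BR26] compose symmetric queries by evaluating them on the parts of a random partition, which changes the answers.

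The sufficiency direction of Theorem 1 is the familiar argument for well-populated histograms, with one extra step to handle permutations inside records. Our contribution is the converse and the exact threshold at which it begins. We know of no earlier result that determines leakage tolerance across all transitive groups.

**Comparison to de-anonymization and shuffling.**

The idea of planting a small pattern and finding it after anonymization is due to Backstrom, Dwork and Kleinberg [BDK07]. Narayanan and Shmatikov [NS08] identify long records from a few known attributes. These attacks concern particular data formats, and they are practical. Ours are information-theoretic and apply to every transitive group that is not a shuffle.

The constant in Theorem 3 reflects the classical $2\log v$ threshold for induced subgraphs of random graphs; see [CD21]. Recovery of hidden subgraphs is studied in [MNS+23, SCW26]. Failure of recovery does not by itself give privacy, which requires a likelihood-ratio bound for every pattern with negligible error.

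Passing to a densest subset in Lemmas 4 and 5 is a standard device in the study of expectation thresholds [KK07]. Using Theorem 4 to attach a small set $S(x)$ to each point follows Babai [Bab16].

In the shuffle model of differential privacy [CSU+19], users randomize their data before it is permuted. Imperfect shufflers have also been studied in that model [GKM+23]. Here there is no added randomness, and the parameter of interest is the number of entries the adversary knows.

## References

[AG84] M. Aschbacher and R. Guralnick. Some applications of the first cohomology group. *J. Algebra*, 90, 1984.

[Bab16] L. Babai. Graph isomorphism in quasipolynomial time. In *STOC*, 2016.

[BBG+11] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta. Noiseless database privacy. In *ASIACRYPT*, 2011. Numbering refers to the full version of June 14, 2012.

[BDK07] L. Backstrom, C. Dwork, and J. Kleinberg. Wherefore art thou R3579X? Anonymized social networks, hidden patterns, and structural steganography. In *WWW*, 2007.

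[BGKS13] R. Bassily, A. Groce, J. Katz, and A. Smith. Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. In *FOCS*, 2013.

[BR26] D. Breutigam and R. Reischuk. Parallel composition for statistical privacy. arXiv:2602.09627, 2026.

[CD21] S. Chatterjee and P. Diaconis. Isomorphisms between random graphs. arXiv:2108.04323, 2021.

[CSU+19] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev. Distributed differential privacy via shuffling. In *EUROCRYPT*, 2019.

[DM96] J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

[DMKB19] D. Desfontaines, E. Mohammadi, E. Krahmer, and D. Basin. Differential privacy with partial knowledge. arXiv:1905.00650, 2019.

[GK17] K. Grining and M. Klonowski. Towards extending noiseless privacy: Dependent data and more practical approach. In *AsiaCCS*, 2017.

[GKM+23] B. Ghazi, R. Kumar, P. Manurangsi, J. Nelson, and S. Zhou. Differentially private aggregation via imperfect shuffling. arXiv:2308.14733, 2023.

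[GLSS15] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 47, 2015.

[KK07] J. Kahn and G. Kalai. Thresholds and expectation thresholds. *Combin. Probab. Comput.*, 16, 2007.

[KL90] P. Kleidman and M. Liebeck. *The Subgroup Structure of the Finite Classical Groups*. Cambridge University Press, 1990.

[LS74] V. Landazuri and G. M. Seitz. On the minimal degrees of projective representations of the finite Chevalley groups. *J. Algebra*, 32, 1974.

[MNS+23] E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun, and I. Zadik. Sharp thresholds in inference of planted subgraphs. arXiv:2302.14830, 2023.

[NS08] A. Narayanan and V. Shmatikov. Robust de-anonymization of large sparse datasets. In *IEEE Symposium on Security and Privacy*, 2008.

[SCW26] C. H. M. Shiu, H. V. Cheng, and L. Wang. Information-theoretic limits on exact subgraph alignment problem. arXiv:2601.05173, 2026.

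[Ste62] R. Steinberg. Generators for simple groups. *Canad. J. Math.*, 14, 1962.
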